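# A leave-one-out proof of the bias bound for Kullback-Leibler loss estimation within the exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deledalle's Delta estimator of the Kullback-Leibler analysis loss is designed to have bias $O(n^{-1})$ when the observation is a mean of $n$ samples from a natural exponential family. We prove this bound without the Delta method, using a single first-order Taylor lemma twice. Two derivatives of the predictor suffice instead of three. The original statement omits a growth condition that its proof uses, and we show that it is false without one. We also give a necessary and sufficient condition, so the theorem is obtained in every case where it is true.

**MSC:** Primary 62F10; secondary 62G05.

**Keywords:** Stein's lemma, leave-one-out, Kullback-Leibler divergence, exponential family.

## 1. Introduction

We are concerned with estimating, from one noisy vector $Y$, the Kullback-Leibler (KL) loss of a predictor of its mean. Deledalle [4] proposed three estimators for this task. Two are exactly unbiased and follow directly from classical identities. The third, DKLA, applies to continuous and discrete families alike, and is the only one that requires an asymptotic analysis [4, Theorem 4.3]. Our purpose is to simplify that analysis. We begin by fixing the model and the losses, and by recalling the existing argument.

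**Exponential family.** Let $P_\theta$ be a minimal natural exponential family on $\mathbb R^d$, with density or mass function
$$p(y;\theta)=h(y)\exp\big(\langle y,\theta\rangle-A(\theta)\big).$$
As in [4], natural parameters, true or predicted, lie in the open set on which $A$ is finite and smooth. In particular, $P_\theta$ has moments of every order, so moment assumptions are automatically met. Its mean is $\mu=\nabla A(\theta)$, the link function is $\phi=(\nabla A)^{-1}$, and its covariance matrix is $\Lambda(\mu)$, where $\Lambda=(\nabla^2A)\circ\phi$. The variance function $\Lambda$ is smooth on the open set of means [1]. Outside this set we allow any measurable extension.

We write $Df$ for the Jacobian of $f$, and $\|\cdot\|$ for Euclidean and operator norms. A function $u$ has *polynomial growth* if $\|u(y)\|\le C(1+\|y\|)^q$ on $\mathbb R^d$ for some $C,q\ge0$.

**Kullback-Leibler divergence.** Within the family, the divergence is
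$$\mathcal D(P_{\theta_0}\|P_{\theta_1})=A(\theta_1)-A(\theta_0)-\langle\nabla A(\theta_0),\theta_1-\theta_0\rangle\ge0. \tag{1.1}$$
A predictor $\hat\theta=\phi\circ\hat\mu$ has an analysis loss $\mathrm{KLA}=\mathcal D(P_\theta\|P_{\hat\theta(Y)})$ and a synthesis loss $\mathrm{KLS}=\mathcal D(P_{\hat\theta(Y)}\|P_\theta)$. Their expectations are denoted MKLA and MKLS.

**Risk estimation.** Estimating MKLA amounts to estimating a covariance penalty [5, 6]. For a sample mean $Y_n$, DKLA replaces this penalty, $n\,\mathbb E\langle Y_n-\mu,\hat\theta(Y_n)\rangle$, by $g(Y_n)$, where
$$g(y)=\operatorname{tr}\big(\Lambda(y)D\hat\theta(y)\big). \tag{1.2}$$
The proof in [4], the only one we know of, expands both quantities around $\mu$. It invokes a multivariate extension of the Delta method for moments ([4, Lemma 4], after [13]). Because of the factor $n$, one expansion must be accurate to $O(n^{-2})$. The work lies there: cubic terms must be kept, third moments computed, and higher central moments of $Y_n$ shown to decay fast enough.

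We expand instead around the sample mean with one observation left out. This point is at distance of order $n^{-1}$ from $Y_n$, whereas $\mu$ is at distance of order $n^{-1/2}$. A first-order expansion is then enough.

**Contributions.** Table 1 compares the two arguments. This paper gives:

1. a short, self-contained proof of the DKLA theorem, valid for $k\ge2$ derivatives (Lemma 1 and Theorem 3.1);
2. an exact criterion for its conclusion, from the same proof, and a family in which the criterion fails (Proposition 1).

For completeness, Section 5 proves the other two theorems of [4] directly. The arguments in that section are classical.

*Table 1. Ingredients of the two proofs.*

| | Delta method [4] | Leave-one-out |
|---|---|---|
| Taylor terms kept | up to cubic | up to linear |
| Input on higher moments of $Y_n-\mu$ | decay at rate $n^{-2}$ | boundedness |
| Imported asymptotic result | extension of [13, Theorem 5.1a] | none |
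| Derivatives of $\hat\theta$ | $k\ge3$ | $k\ge2$ |

## 2. Stein's lemma for sample means

This section contains the only tool needed for the main theorem. For a Gaussian sample mean, Stein's lemma [17] converts a covariance into an expected trace. The same formula holds approximately for other sample means.

**Lemma 1** (Leave-one-out Stein lemma). *Let $Y_n=\frac1n(Z_1+\dots+Z_n)$, where the $Z_i$ are independent and identically distributed in $\mathbb R^d$, with mean $\mu$, covariance $\Sigma$ and moments of every order. Let $f:\mathbb R^d\to\mathbb R^d$ be twice differentiable, with $D^2f$ of polynomial growth. Then*
$$n\,\mathbb E\langle Y_n-\mu,f(Y_n)\rangle=\mathbb E\operatorname{tr}\big(\Sigma\,Df(Y_n)\big)+O(n^{-1})=O(1).$$

*Proof.* Put $\xi=Z_1-\mu$ and $W=Y_n-\xi/n$, so that $W$ is independent of $\xi$. By the triangle inequality in $L^p$, each moment of $\|W\|$ and of $\|Y_n\|$ is bounded in $n$. Since $f$ and $Df$ also have polynomial growth, all expectations below exist, and $\mathbb E\operatorname{tr}(\Sigma\,Df(Y_n))=O(1)$.

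On the segment from $W$ to $Y_n$ we have $\|D^2f\|\le M:=C(1+\|W\|+\|\xi\|)^q$. The mean value inequality gives
$$\|Df(Y_n)-Df(W)\|\le\frac{M\|\xi\|}{n},\qquad \Big\|f(Y_n)-f(W)-\frac{Df(W)\xi}{n}\Big\|\le\frac{M\|\xi\|^2}{n^2}.$$
Therefore
$$n\langle\xi,f(Y_n)\rangle-\operatorname{tr}\big(\Sigma\,Df(Y_n)\big)=\underbrace{n\langle\xi,f(W)\rangle+\operatorname{tr}\big((\xi\xi^t-\Sigma)Df(W)\big)}_{\text{mean zero, by independence}}+\rho,$$
where $|\rho|\le M(\|\xi\|^3+\|\xi\|\operatorname{tr}\Sigma)/n$, and so $\mathbb E|\rho|=O(n^{-1})$. Take expectations. By symmetry among the $Z_i$, we have $\mathbb E\langle\xi,f(Y_n)\rangle=\mathbb E\langle Y_n-\mu,f(Y_n)\rangle$, and the lemma follows. ∎

**Other related works.** The mechanism of Lemma 1 is well known. Removing one summand is a basic step of Stein's method for normal approximation [16], and it underlies the zero-bias coupling of Goldstein and Reinert [10]. Approximate integration by parts appears in Khorunzhy, Khoruzhenko and Pastur [12]. The two Taylor estimates above are a vector form of those of Carmona and Hu [2, Lemma 3].

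In risk estimation, the closest work is that of Fathi, Goldstein, Reinert and Saumard [9]. They use Stein kernels and zero-biasing to bound the bias of Stein's estimate of the squared loss under non-Gaussian noise. Later work on KL and deviance losses includes [14, 15]. What we add is the application to DKLA. In particular, the same lemma also controls the error made by plugging $Y_n$ into the variance function.

## 3. Kullback-Leibler loss estimation for sample means

We now come to the main result. Let $Y_n$ be the mean of $n$ independent vectors with law $P_\theta$. Its law belongs to the natural exponential family with
$$\theta_n=n\theta,\qquad A_n(t)=nA(t/n),\qquad \Lambda_n=\Lambda/n,$$
as one sees by multiplying the $n$ densities. Let $\hat\theta_n=n\hat\theta$, with analysis loss $\mathrm{KLA}_n$ and $\mathrm{MKLA}_n=\mathbb E\,\mathrm{KLA}_n$. The estimator of [4] is
$$\mathrm{DKLA}_n=A_n(\hat\theta_n(Y_n))-\langle Y_n,\hat\theta_n(Y_n)\rangle+\operatorname{tr}\big(\Lambda_n(Y_n)D\hat\theta_n(Y_n)\big).$$
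Its last term equals $g(Y_n)$, with $g$ as in (1.2). Its bias is
$$b_n=\mathbb E\big[\mathrm{DKLA}_n-\mathrm{KLA}_n+\langle\mu,\theta_n\rangle-A_n(\theta_n)\big].$$
Fix any closed ball $B$ of positive radius, centered at $\mu$ and contained in the open set of means.

**Theorem 3.1** (Bias of the Delta KLA estimator). *Assume that $\hat\theta:\mathbb R^d\to\mathbb R^d$ is $k\ge2$ times differentiable, with bounded $k$-th derivative.*

*(a) If $g$ has polynomial growth, which is the case whenever $\Lambda$ has, then $b_n=O(n^{-1})$. Hence*
$$\mathbb E\,\mathrm{DKLA}_n=\mathrm{MKLA}_n-\langle\mu,\theta_n\rangle+A_n(\theta_n)+O(n^{-1}). \tag{3.1}$$

*(b) With no assumption on $g$, the bias $b_n$ exists exactly when $T_n=\mathbb E[g(Y_n)\mathbf 1_{Y_n\notin B}]$ does, and*
$$b_n=T_n+O(n^{-1}).$$
*Thus $b_n=O(n^{-1})$ if and only if $T_n=O(n^{-1})$.*

*Proof.* By (1.1), the log-partition terms cancel, leaving
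$$b_n=\mathbb E\big[g(Y_n)-n\langle Y_n-\mu,\hat\theta(Y_n)\rangle\big]. \tag{3.2}$$
Since $D^k\hat\theta$ is bounded, $D^2\hat\theta$ has polynomial growth. Lemma 1 with $f=\hat\theta$ and $\Sigma=\Lambda(\mu)$ gives
$$b_n=\mathbb E\,r(Y_n)+O(n^{-1}),\qquad r(y)=g(y)-\operatorname{tr}\big(\Sigma\,D\hat\theta(y)\big).$$

(a) On $B$ we have $r(y)=\operatorname{tr}\big((\Lambda(y)-\Sigma)D\hat\theta(y)\big)$. The first factor is smooth and vanishes at $\mu$, and the second is Lipschitz on $B$. So $r(y)=\ell(y-\mu)+O(\|y-\mu\|^2)$ on $B$, for a linear form $\ell$. As $r$ has polynomial growth, there are a constant $C$ and an integer $m\ge1$ such that, on all of $\mathbb R^d$,
$$|r(y)-\ell(y-\mu)|\le C\big(1+\|y-\mu\|^{2m}\big)\|y-\mu\|^2=\langle y-\mu,F(y)\rangle,$$
where $F(y)=C(1+\|y-\mu\|^{2m})(y-\mu)$ is a polynomial map. Since $\mathbb E\,\ell(Y_n-\mu)=0$, Lemma 1 with $f=F$ yields
$$|\mathbb E\,r(Y_n)|\le\mathbb E\langle Y_n-\mu,F(Y_n)\rangle=O(n^{-1}).$$

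(b) The argument used formula (1.2) only on $B$. It therefore applies with the bounded function $g\mathbf 1_B$ in place of $g$. This replacement subtracts $T_n$ from (3.2). ∎

The growth condition in (a) is already implicit in [4]. The proof there applies the Delta lemma to $g$. That lemma requires a bounded derivative of some order, which forces polynomial growth. Part (a) thus covers every case reached by the original proof, and part (b) decides all the others.

**Example 1.** With independent Gaussian, Gamma, Poisson, binomial or negative binomial entries, $\Lambda$ is diagonal with polynomial entries of degree at most two. For all five families listed in [4], (3.1) therefore holds as soon as $\hat\theta$ has a bounded $k$-th derivative for some $k\ge2$.

## 4. Sharpness study

This section examines the rate, the smoothness assumption and the growth condition in turn. None of it is needed for the proof above.

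**Example 2.** For Bernoulli samples and $\hat\theta(y)=y$, formula (3.2) gives
$$b_n=\mathbb E[Y_n(1-Y_n)]-\mu(1-\mu)=-\frac{\mu(1-\mu)}{n}.$$
The rate $n^{-1}$ cannot be improved.

**Example 3.** Take standard Gaussian samples and $\hat\theta(y)=y|y|^{3/2}e^{-y^2}$, which has a bounded second derivative. Here $g(\mu)=\hat\theta'(0)=0$, while
$$n\,\mathbb E[Y_n\hat\theta(Y_n)]=n^{-3/4}\,\mathbb E\big[|Z_1|^{7/2}e^{-Z_1^2/n}\big]\asymp n^{-3/4}.$$
The covariance penalty is not $g(\mu)+O(n^{-1})$. So the intermediate step [4, (4.5)] fails for $k=2$, although Theorem 3.1 applies. Moreover, $y\hat\theta(y)$ has a bounded third derivative, so the remainder $O(n^{-2})$ in [4, Lemma 4] is not valid in general for $k=3$. Our proof does not use that remainder.

We next show that the growth condition cannot simply be deleted, even when $A$ and $\Lambda$ are smooth on the whole line.

**Proposition 1.** *There is a natural exponential family on $\mathbb Z$, whose natural parameters and means both range over $\mathbb R$, with the following property. For $\theta=0$ and $\hat\theta=\arctan$, one has $\mathrm{MKLA}_n<\infty$ and $\mathbb E\,\mathrm{DKLA}_n=+\infty$ for every $n$.*

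*Proof.* Let $a_1=1$ and $a_{j+1}=2^{a_j^2}$. Let $Z$ have the law $P_0$ given by
$$P_0(0)=c,\qquad P_0(a_j)=P_0(-a_j)=c\,e^{-ja_j}\quad(j\ge1),$$
where $c$ normalizes. Then $A(t)=\log\mathbb E\,e^{tZ}$ is finite on $\mathbb R$, even and strictly convex. Convexity and $A(0)=0$ give $A(t)\le tA'(t)$. Keeping only the atom $a_{j+1}$, we find for large $j$
$$(j+2)A'(j+2)\ge A(j+2)\ge a_{j+1}+\log c>(j+2)a_j.$$
Thus $A'$ maps $\mathbb R$ onto $\mathbb R$, and $t_j=\phi(a_j)$ lies in $(0,j+2)$ for large $j$. It follows that
$$P_{t_j}(0)=c\,e^{-A(t_j)}\ge c\,e^{-t_ja_j}\ge c\,e^{-(j+2)a_j}.$$

The polynomial $(z-a_j)(z-a_{j+1})$ is nonnegative on the support. Its expectation under $P_{t_j}$ is $\Lambda(a_j)$, because this law has mean $a_j$. Keeping only the atom $0$ gives
$$\Lambda(a_j)\ge c\,a_ja_{j+1}e^{-(j+2)a_j}.$$
Now $g(y)=\Lambda(y)/(1+y^2)\ge0$, and $\mathbb P(Y_n=a_j)\ge P_0(a_j)^n$. For fixed $n$, since $j=o(a_j)$,
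$$\mathbb E\,g(Y_n)\ge c^{n+1}\frac{a_j}{1+a_j^2}\,2^{a_j^2}e^{-(nj+j+2)a_j}\longrightarrow\infty\qquad(j\to\infty).$$
As $\arctan$ is bounded, $\mathrm{KLA}_n$ and the other two terms of $\mathrm{DKLA}_n$ are integrable. ∎

In this example all moments are finite and every derivative of $\hat\theta$ is bounded. It satisfies all the printed hypotheses of [4, Theorem 4.3], so that theorem must be read with a condition such as the one in Theorem 3.1.

## 5. Unbiased estimation under continuous and Poisson noise

We finally prove Theorems 4.1 and 4.2 of [4], making explicit the integrability that unbiasedness presupposes. The first proof is the integration by parts of Stein, Hudson and Eldar [17, 11, 7]. The second is the index shift of Chen and Hudson [3, 11].

**Theorem 5.1** (Unbiased KLS estimator). *Let $Y$ have Lebesgue density $p=p(\cdot\,;\theta)$. Assume that $h$ and $\hat\mu$ are weakly differentiable on $\mathbb R^d$, with $D\hat\mu$ essentially bounded. If*
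$$\mathrm{SUKLS}=\Big\langle\hat\theta(Y)+\frac{\nabla h(Y)}{h(Y)},\hat\mu(Y)\Big\rangle+\operatorname{tr}D\hat\mu(Y)-A(\hat\theta(Y))$$
*is integrable, then its expectation is $\mathrm{MKLS}-A(\theta)$.*

*Proof.* We use two standard facts [8]: $\hat\mu$ has a Lipschitz version, and $\nabla h=0$ almost everywhere on $\{h=0\}$. By (1.1) and the product rule,
$$\big(\mathrm{SUKLS}+A(\theta)-\mathrm{KLS}\big)\,p=\operatorname{div}(p\hat\mu)\quad\text{almost everywhere},$$
the left side being read as $0$ where $h=0$. Let $\chi$ be smooth, compactly supported and radially nonincreasing, with $\chi(0)=1$. Integrating against $\chi(y/R)$ gives
$$\mathbb E\big[\chi(Y/R)\big(\mathrm{SUKLS}+A(\theta)-\mathrm{KLS}\big)\big]=-R^{-1}\,\mathbb E\langle\nabla\chi(Y/R),\hat\mu(Y)\rangle=O(R^{-1}).$$
Let $R\to\infty$, using dominated convergence for $\mathrm{SUKLS}+A(\theta)$ and monotone convergence for $\mathrm{KLS}\ge0$. ∎

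**Theorem 5.2** (Unbiased KLA estimator). *Let $Y$ have independent Poisson entries with means $\mu_i>0$. Let $\hat\mu$ be any predictor with positive entries and finite MKLA. Then*
$$\mathrm{PUKLA}=\|\hat\mu(Y)\|_1-\sum_{i:\,Y_i\ge1}Y_i\log\hat\mu_i(Y-e_i)$$
*has expectation $\mathrm{MKLA}+\|\mu\|_1-\langle\mu,\log\mu\rangle$. Here $(e_i)$ is the canonical basis.*

*Proof.* By (1.1), $\mathrm{KLA}=\sum_iu_i(\hat\mu_i(Y))$, where $u_i(x)=x-\mu_i\log(x/\mu_i)-\mu_i\ge0$. Since $x+|\log x|\le C(1+u_i(x))$ for $x>0$, both $\hat\mu_i(Y)$ and $\log\hat\mu_i(Y)$ are integrable. The identity $y_i\,p(y;\theta)=\mu_i\,p(y-e_i;\theta)$ shows that the $i$-th term of the sum in PUKLA has expectation $\mu_i\,\mathbb E\log\hat\mu_i(Y)$. Summing over $i$ gives the result. ∎

## 6. Conclusion

The bias of DKLA has two sources: Stein's formula is only approximate for a non-Gaussian sample mean, and the variance function is evaluated at $Y_n$ instead of $\mu$. One leave-one-out lemma bounds both by $O(n^{-1})$. The only possible obstruction is the tail term $T_n$, which is harmless for the usual noise models. The argument does not cover predictors with a discontinuous Jacobian, such as the LASSO, which also lie outside the original theorem.
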